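\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}

\title{Embedding Strategy-Proof Mechanisms in Stable Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what stability implies for a strategy-proof mechanism in many-to-one matching with contracts, if students' preferences are monotone in contract terms and colleges' choice functions only satisfy the irrelevance of rejected contracts. Every individually rational and strategy-proof mechanism that ignores the ranking of unacceptable contracts is the restriction of the unique stable and strategy-proof mechanism of a larger market. The larger market has one additional college and polynomially many additional students, whose reports are held fixed in the restriction. For (weak) group-strategy-proofness, exactly one further axiom, respectfulness, is needed.

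If choice functions are given by circuits, deciding whether a market has a stable and strategy-proof mechanism is PSPACE-complete, even with one college and two contract terms.
\emph{JEL-classification:} C78, D47
\end{abstract}

\section{Introduction}

The designer of a clearing house usually wants two things: agents should have no reason to contract around its outcome, and applicants should have no reason to misreport their preferences. The deferred acceptance mechanism delivers both if contracts are substitutes for colleges and the law of aggregate demand holds. It is then even group-strategy-proof \citep{HM,HK}.

Maximal domain theorems suggest that there is essentially no other way. \citet{HKW} characterize the choice functions that permit a stable and strategy-proof mechanism together with all unit-demand choice functions of the other colleges. For students whose preferences are monotone in contract terms, such as stipends or salaries, \citet{Schlegel} shows that these choice functions are equivalent to substitutable ones that obey the law of aggregate demand. On this domain, a stable and strategy-proof mechanism is a deferred acceptance mechanism for suitably chosen substitutable choice functions. He concludes by asking when strategy-proofness of a stable mechanism implies its group-strategy-proofness in the general model.

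These theorems let the competitors of a college vary. A designer, however, faces one market with one profile of choice functions. For such a market it is known that there is at most one stable and strategy-proof mechanism, and that it need not be the deferred acceptance mechanism \citep{HirKas17}. What else can it be? How much of the structure found on the maximal domain is due to stability and strategy-proofness, and how much to the variation of competitors?

In this paper we answer these questions for mechanisms up to the addition of auxiliary agents. We say that a mechanism is \emph{embedded} in a mechanism for a larger market if it is what the original students obtain when the reports of the additional students are held fixed. The larger mechanism has to be stable and strategy-proof at all profiles, for the additional students as well.

We proceed as follows. First we show (Theorem~\ref{thm:sp}) that a mechanism is embedded in a stable and strategy-proof mechanism if and only if it is individually rational, is strategy-proof, and ignores the ranking of unacceptable contracts. One additional college suffices, and all other colleges can be taken from the maximal domain. If the given mechanism involves no contract terms, neither does the larger market. Thus, as soon as a single college is allowed to leave the maximal domain, stability has no further implication for how a strategy-proof mechanism treats a subset of the students.

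Second, we show that stability does have an implication for group-strategy-proof mechanisms, and that it has exactly one (Theorem~\ref{thm:gsp}). For arbitrary choice functions, a stable mechanism that no pair of students can manipulate is \emph{respectful}: a student cannot change the allocation without changing the set of options that she ranks above her assignment. Conversely, every individually rational, respectful and group-strategy-proof mechanism is embedded in a stable and group-strategy-proof one. The top trading cycles mechanism is an example. The construction uses two contract terms and relies on monotone preferences. It also shows that no bound on the size of coalitions suffices for group-strategy-proofness of stable mechanisms (Corollary~\ref{cor:k}).

Third, we ask whether the maximal domain conditions have a counterpart for a given market. If choice functions are given by Boolean circuits, it is PSPACE-complete to decide whether a market has a stable and strategy-proof mechanism (Theorem~\ref{thm:pspace}). Hence, unless $\mathrm{NP}=\mathrm{PSPACE}$, these markets are not characterized by any condition whose violations have short certificates, as violations of observable substitutability do. When the mechanism exists, computing its outcome is also PSPACE-complete, even without contract terms and with at most nine applicants per college.

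\subsection{Related Literature}

The closest work is that of \citet{Schlegel}, whose model we use, and that of \citet{HirKas17}, who study stable and strategy-proof mechanisms without any substitutes condition. Proposition~\ref{prop:unique} is their uniqueness theorem, written as a recursion; see also \citet{Zhang}. In the proof of Theorem~\ref{thm:gsp} we complete a set of offers by all better terms, a device taken from Schlegel's virtual choice functions.

\citet{Kasuya} shows that the conditions of \citet{HKW} do not imply group-strategy-proofness if preferences can be non-monotone. \citet{HirKas26} show that strategy-proofness of the cumulative offer mechanism implies its group-strategy-proofness under strong observable substitutability. These results concern the cumulative offer mechanism, whereas ours concern all stable mechanisms. Respectfulness is due to \citet{BBM}, who use it as one of several sufficient conditions for passing from individual to group incentives. We find that it is necessary for stable mechanisms. \citet{KM} characterize the mechanisms that are deferred acceptance mechanisms for some substitutable priorities. Our first two theorems ask a similar question for arbitrary choice functions, but allow auxiliary agents.

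Theorem~\ref{thm:sp} is in the spirit of the Sonnenschein--Mantel--Debreu theorem \citep{Debreu}, and of the result of \citet{Blair} that every finite distributive lattice is a lattice of stable matchings. Treating stable matchings as fixed points of Boolean networks goes back to \citet{Subramanian} and \citet{Feder}. Those constructions concern one preference profile. Ours have to work at all profiles at once, since every wire of the network is a student who can lie.

\section{Model and Known Results}

\subsection{Model}

Let $C$ be a finite set of {\bf colleges}, $S$ a finite set of {\bf students}, and $T$ a finite, totally ordered set of {\bf terms}. Let $X\subseteq C\times S\times T$ be a non-empty set of {\bf contracts}. For $Y\subseteq X$, we denote by $Y_c$ and $Y_s$ the contracts in $Y$ of college $c$ and of student $s$. The student of contract $x$ is $x_S$. An {\bf allocation} is a set of contracts with at most one contract per student. For an allocation $Y$, we identify $Y_s$ with the contract of $s$ or with her outside option $\emptyset$.

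Each college has a choice function $Ch_c$ that selects an allocation $Ch_c(Y)\subseteq Y$ from each $Y\subseteq X_c$. Our only assumption is the {\bf irrelevance of rejected contracts (IRC)} \citep{AygunSonmez}: if $Ch_c(Y)\subseteq Z\subseteq Y$, then $Ch_c(Z)=Ch_c(Y)$. A {\bf market} consists of $C$, $S$, $X$ and a choice profile $Ch$. It is {\bf without terms} if each college and student have at most one contract with each other.

Each student has strict preferences $\succeq_s$ over $X_s\cup\{\emptyset\}$. They are {\bf monotone}: of two contracts with the same college, she prefers the one with the better term. In a market without terms this is no restriction. Her {\bf list} is the sequence of her acceptable contracts, from best to worst. For $Y\subseteq X_s$, let $\U(Y)$ consist of the contracts in $Y$ and all contracts of $s$ that differ from one of them only by a better term. Call $Y$ {\bf upward closed} if $\U(Y)=Y$. A sequence of distinct contracts of $s$ is the list of a monotone preference if and only if all of its initial segments are upward closed.

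An allocation $Y$ is {\bf stable} if
\begin{enumerate}
\item all of its contracts are acceptable and $Ch_c(Y_c)=Y_c$ for each $c$, and
\item there are no $c$ and $Z\neq Y_c$ with $Z=Ch_c(Y_c\cup Z)$ and $z\succeq_{z_S}Y_{z_S}$ for each $z\in Z$.
\end{enumerate}

\subsection{Mechanisms}

A {\bf mechanism} $\M$ assigns an allocation to each profile of monotone preferences. It is {\bf individually rational} if it only assigns acceptable contracts, and {\bf list-based} if it only depends on the students' lists. These notions, and those that follow, do not refer to choice functions. In a given market, a mechanism is {\bf stable} if it always selects a stable allocation.

A mechanism is {\bf $k$-strategy-proof} if no non-empty coalition of at most $k$ students has a joint misreport that makes each of its members strictly better off. It is {\bf strategy-proof} if this holds for $k=1$, and {\bf group-strategy-proof} if it holds for all $k$. The {\bf menu} of $s$ at $\succeq_{-s}$ is the set of contracts that she obtains under some report. An individually rational and strategy-proof mechanism gives her the best option among her menu and $\emptyset$.
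\medskip

\noindent{\bf Respectfulness} \citep{BBM}: If the same options in $X_s\cup\{\emptyset\}$ are strictly preferred to $\M_s(\succeq)$ under $\succeq_s$ and under $\succeq'_s$, then $\M(\succeq'_s,\succeq_{-s})=\M(\succeq)$.
\medskip

An individually rational and respectful mechanism is list-based.

Consider a larger market with colleges $C'\supseteq C$, students $S'\supseteq S$, and possibly more terms, in which the contracts of the students in $S$ are exactly those in $X$. We call the additional agents {\bf auxiliary} and the others {\bf original}.
\medskip

\noindent{\bf Embedding}: A mechanism $\M$ for $(C,S,X)$ is embedded in a mechanism $\N$ for the larger market if there is a profile $\succeq^*$ for the auxiliary students such that
$$\M(\succeq)=\N(\succeq,\succeq^*)\cap X\quad\text{for each profile }\succeq\text{ of the original students}.$$

\subsection{Stable Allocations}

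Contracts are {\bf substitutes} for a college if a contract that is rejected from a set is rejected from each superset. The {\bf law of aggregate demand} holds if a weakly larger number of contracts is chosen from a larger set. A college has {\bf slot-specific priorities} \citep{KS} if it fills a sequence of slots in order, where each slot ranks some of the contracts and takes the highest-ranked available contract of a student who has not yet been chosen. Such choice functions satisfy IRC and belong to the maximal domains of \citet{HKW} and \citet{Schlegel}.

For an allocation $Y$, let $D(Y):=\{x\in X:x\succeq_{x_S}Y_{x_S}\}$. The following reformulation of stability is standard.

\begin{lemma}\label{lem:stable}
An allocation $Y$ of acceptable contracts is stable if and only if $Y_c=Ch_c(D(Y)_c)$ for each $c\in C$.
\end{lemma}
\begin{proof}
If the equations hold, then by IRC college $c$ chooses $Y_c$ from each set between $Y_c$ and $D(Y)_c$, so $Y$ is stable. Conversely, $Z:=Ch_c(D(Y)_c)$ satisfies $Z=Ch_c(Y_c\cup Z)$ by IRC. Thus, stability requires $Z=Y_c$.
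\end{proof}

If $s$ has a non-empty list in $\succeq$, let $\succeq^s$ be the profile in which $\emptyset$ is moved just above her last acceptable contract. This preserves monotonicity. For a given mechanism $\N$, we abbreviate $D(\N(\succeq))_s$ by $D_s(\succeq)$.

\begin{proposition}[\citealp{HirKas17}]\label{prop:unique}
A market has at most one stable and strategy-proof mechanism $\N$. It is list-based and satisfies the following recursion.
\begin{enumerate}
\item If $s$ has a non-empty list and is matched in $\N(\succeq^s)$, then $D_s(\succeq)=\{x\in X_s:x\succeq_s\N_s(\succeq^s)\}$. Otherwise, $D_s(\succeq)$ consists of all her acceptable contracts.
\item Each college signs the contracts that it chooses from $\bigcup_s D_s(\succeq)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Student $s$ has the same menu at $\succeq$ and $\succeq^s$. If she is matched at $\succeq^s$, she obtains the same contract at $\succeq$. If not, she obtains her last acceptable contract or $\emptyset$. This gives the first item, and the second is Lemma~\ref{lem:stable}. The recursion determines $\N$ by induction on the total length of the lists, and it refers only to the lists.
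\end{proof}

\section{Results}

\subsection{An Embedding Result for Strategy-Proof Mechanisms}

We begin with a market whose stable and strategy-proof mechanism behaves in a way that is impossible on the maximal domain. A variant of it is the main building block for Theorems~\ref{thm:sp} and~\ref{thm:pspace}.

\begin{example}\label{ex:probe}
One college can admit each of three students $v,w,u$ with or without a stipend. Whoever offers to come without a stipend is admitted without one. A student who only offers to come with a stipend is admitted under the following condition:
\begin{itemize}
\item $v$, if $w$ or $u$ offers to come without a stipend;
\item $w$, if $u$ offers to come without a stipend;
\item $u$, if neither $v$ nor $w$ offers to come without a stipend.
\end{itemize}
Call a student flexible if she finds both contracts acceptable. Consider the mechanism in which each student can always come without a stipend, and a stipend is available to $v$ if $w$ is flexible, to $w$ if both $v$ and $u$ are flexible, and to $u$ if neither $v$ nor $w$ is flexible. No student influences her own menu, so the mechanism is strategy-proof. Its outcomes are as follows.
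\begin{center}
\begin{tabular}{l|cccccc}
flexible students&none or $u$&$v$&$v,u$&$w$ or $v,w$&$w,u$&all\\\hline
admitted without stipend&none&$v$&$v,u$&$w$&$w,u$&$u$\\
stipend available to&$u$&none&$w$&$v$&$v$&$v,w$
\end{tabular}
\end{center}
In each column, the last row agrees with the college's conditions applied to the middle row. By Lemma~\ref{lem:stable}, the mechanism is stable.

Suppose that $u$ is flexible, while $v$ and $w$ only accept a stipend. Then $v$ and $w$ are unmatched. If both claim to be flexible, both obtain a stipend. Thus, the mechanism is not group-strategy-proof. Note also that, if $u$ and $w$ are flexible, student $v$ obtains a stipend whether or not she is flexible, and yet her flexibility decides whether $w$ obtains one.\qed
\end{example}

The last observation shows that a stable allocation can carry information about contracts that a student ranks below her assignment, although these are never offered to the college. Our first result exploits this to transmit entire preference lists.

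\begin{theorem}\label{thm:sp}
A mechanism $\M$ is embedded in a stable and strategy-proof mechanism of some market if and only if it is individually rational, list-based and strategy-proof. The market can be chosen such that
\begin{enumerate}
\item there is one auxiliary college, and its choice function is induced by strict preferences over sets of contracts,
\item there are at most $8|X|^2$ auxiliary students, each with two contracts at two different colleges,
\item all original colleges have slot-specific priorities, and only the choice function of the auxiliary college depends on $\M$.
\end{enumerate}
If $(C,S,X)$ is without terms, then so is the larger market, and substitutability and the law of aggregate demand hold for all original colleges.
\end{theorem}

The proof has the following intuition. The auxiliary college controls which contracts are available to the original students, by admitting or rejecting auxiliary students who would otherwise take their slots. To offer the menus prescribed by $\M$, it must know everybody's list. For each student $s$ and each pair of her contracts, we add a copy of a variant of Example~\ref{ex:probe}. If the student in the role of $v$ shortens her list, $s$ is made to choose from that pair, and her choice decides whether $v$ obtains her favorite contract. By strategy-proofness, the same choice decides this when $v$ reports her full list, although $s$ then faces a different menu. Thus, the assignment of $v$ records the answer to a question that is only asked at another profile. The difficulty is to keep the allocation stable, and everybody's incentives intact, at all profiles. The full proof is in Appendix~\ref{app:sp}.

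\begin{remark}
The proof does not use monotonicity. Theorem~\ref{thm:sp} also holds, with the same proof, if students can report all strict preferences.\qed
\end{remark}

\subsection{An Embedding Result for Group-Strategy-Proof Mechanisms}

In Example~\ref{ex:probe}, the transmission of information comes with a manipulation by two students. This is unavoidable.

\begin{proposition}\label{prop:resp}
In each market, a stable and $2$-strategy-proof mechanism is respectful.
\end{proposition}
\begin{proof}
Let $\N$ be such a mechanism. We first show:
\begin{equation}\label{eq:trunc}
\text{if $s$ is matched in $\N(\succeq^s)$, then $\N(\succeq)=\N(\succeq^s)$.}
\end{equation}
We use induction on the total length of the lists. By Lemma~\ref{lem:stable}, it suffices to show that $D_j(\succeq)=D_j(\succeq^s)$ for each student $j$. For $j=s$ this follows from strategy-proofness, and for a student with an empty list it is trivial. For any other $j$, let $\succeq^{sj}$ be the profile in which the lists of both $s$ and $j$ are shortened.

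If $s$ is matched at $\succeq^{sj}$, then $\N(\succeq^j)=\N(\succeq^{sj})$ by induction, and Proposition~\ref{prop:unique} gives $D_j(\succeq)=D_j(\succeq^s)$. Suppose that $s$ is unmatched at $\succeq^{sj}$. Then so is $j$, since otherwise $\N(\succeq^{sj})=\N(\succeq^s)$ by induction. If $j$ were matched at $\succeq^j$, then at $\succeq$ both $s$ and $j$ would obtain contracts that are acceptable under $\succeq^{sj}$, and they could manipulate at $\succeq^{sj}$. Thus, $j$ is unmatched at both $\succeq^j$ and $\succeq^{sj}$. By Proposition~\ref{prop:unique}, $D_j(\succeq)$ and $D_j(\succeq^s)$ both consist of all her acceptable contracts. This proves \eqref{eq:trunc}.

Now let $\succeq'=(\succeq'_s,\succeq_{-s})$ be as in the definition of respectfulness. As $s$ has the same menu at both profiles, $\N_s(\succeq')=\N_s(\succeq)$ and $D_s(\succeq')=D_s(\succeq)$. We use induction on the total length of the other students' lists. Suppose that some $j\neq s$ is matched at $\succeq^j$. Then \eqref{eq:trunc}, the induction assumption, and again \eqref{eq:trunc} give
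$$\N(\succeq)=\N(\succeq^j)=\N(\succeq'^{\,j})=\N(\succeq').$$
The case that some $j\neq s$ is matched at $\succeq'^{\,j}$ is symmetric. In the remaining case, $D_j(\succeq)=D_j(\succeq')$ for all $j$ by Proposition~\ref{prop:unique}, and hence $\N(\succeq)=\N(\succeq')$.
\end{proof}

Our second result is that stability has no other implication of this kind.

\begin{theorem}\label{thm:gsp}
A mechanism $\M$ is embedded in a stable and group-strategy-proof mechanism of some market if and only if it is individually rational, respectful and group-strategy-proof. For each $k\geq2$, the same holds with ``$k$-strategy-proof'' in place of ``group-strategy-proof''.

The market can be chosen to satisfy items 1 and 3 of Theorem~\ref{thm:sp} and to have $3|X|$ auxiliary students with two contracts each. For $|X|$ of them, these are two terms at the auxiliary college.
\end{theorem}

By Proposition~\ref{prop:resp}, the construction for Theorem~\ref{thm:sp} cannot be used. Instead, auxiliary students record the contracts that an original student has asked for and has been denied. For a respectful mechanism, this information suffices to determine the allocation. We show that arbitrary reports of the auxiliary students only replace each original student's list by another monotone list, and that each manipulation of the larger mechanism yields a manipulation of $\M$ at these lists. The proof is in Appendix~\ref{app:gsp}.

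\begin{remark}
The top trading cycles mechanism for school choice \citep{AS} is individually rational, group-strategy-proof and non-bossy, and hence respectful. So it is embedded in a stable and group-strategy-proof mechanism. Under top trading cycles, a student can be harmed when a trading partner withdraws. This cannot happen under deferred acceptance with substitutes, and hence not in any mechanism embedded in it. Thus, in a given market, even a stable and \emph{group}-strategy-proof mechanism need not be a deferred acceptance mechanism for any substitutable choice profile.\qed
\end{remark}

The two theorems let us import examples from outside matching theory.

\begin{corollary}\label{cor:k}
\begin{enumerate}
\item There is a market without terms, with substitutability and the law of aggregate demand for all colleges but one, that has a stable and strategy-proof mechanism that is not $2$-strategy-proof.
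\item For each $k\geq2$, there is a market that has a stable and $k$-strategy-proof mechanism that is not $(k+1)$-strategy-proof.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $n\geq2$ students and two colleges $a,b$ without terms. Each student's menu contains both colleges, except that a college is removed if all other students list it first. This mechanism is individually rational and strategy-proof. A student affects others only through the first entry of her list. Since at most one college is removed from her menu, this entry is determined by her assignment and the set of options that she prefers to it. So the mechanism is respectful.

A student misses her favorite option only if all students list the same college first, say $a$. In a manipulation, all members of the coalition must then obtain $a$. If some student is outside the coalition, $b$ is removed from no member's menu, so all members must list $a$ first. But then nobody obtains $a$. Thus, the mechanism is $(n-1)$-strategy-proof. If all $n$ students have the list $(a,b)$, all gain by reporting $(b,a)$.

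Apply Theorem~\ref{thm:sp} for $n=2$ and Theorem~\ref{thm:gsp} for $n=k+1$. A manipulation of an embedded mechanism is also one of the larger mechanism.
\end{proof}

\subsection{Recognizing Markets with a Stable and Strategy-Proof Mechanism}

The recursion in Proposition~\ref{prop:unique} decides for each market whether it has a stable and strategy-proof mechanism, but it visits exponentially many profiles. One might hope for a shortcut.

\begin{theorem}\label{thm:pspace}
Let choice functions be given by Boolean circuits. The following problems are PSPACE-complete.
\begin{enumerate}
\item Given a market, decide whether it has a stable and strategy-proof mechanism. This is PSPACE-hard even with one college and two terms.
\item Given a market that has such a mechanism, a preference profile and a contract, decide whether the mechanism selects the contract. This is PSPACE-hard even for markets without terms in which each student has two contracts and each college has at most nine.
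\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:pspace}, nests the hypothetical questions from the proof of Theorem~\ref{thm:sp}, with one question for each quantifier of a quantified Boolean formula.

\begin{remark}
A violation of observable substitutability, or of the observable law of aggregate demand, is certified by one sequence of offers. By the first part of the theorem, no condition whose violations can be certified in polynomial time is necessary and sufficient in a given market, unless $\mathrm{NP}=\mathrm{PSPACE}$. In the second part the choice functions can be written out as tables, so that the hardness is not due to their representation.\qed
\end{remark}

\section{Conclusion}

With monotone preferences and the maximal domain requirement, stability and strategy-proofness lead to deferred acceptance, to hidden substitutability and to group-strategy-proofness. We have shown that none of these conclusions follows from the two axioms in a given market. Up to auxiliary agents, stable and strategy-proof mechanisms are as varied as individually rational, list-based and strategy-proof mechanisms. For group-strategy-proof mechanisms, stability adds respectfulness and nothing else.

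The auxiliary college in our constructions has preferences that are designed for the purpose. The results therefore say what can be deduced from the axioms, and not what is typical in applications. They leave open which mechanisms arise if all colleges come from a natural class with complementarities, such as colleges with budget constraints. We also do not know whether Theorem~\ref{thm:gsp} holds for markets without terms, or how hard it is to recognize the markets that have a stable and group-strategy-proof mechanism.

\appendix

\section{Proof of Theorem~\ref{thm:sp}}\label{app:sp}

We first describe the markets that are used in all three proofs, and prove two lemmata about them.

Each auxiliary student $i$ has exactly two contracts, a {\bf conditional} contract $i^0$ and a {\bf safe} contract $i^1$. There are two kinds of colleges.
\begin{itemize}
\item A {\bf slot college} has slot-specific priorities, and each of its contracts is ranked by exactly one slot. Each slot ranks one safe contract first, then possibly one contract of an original student, and one conditional contract last.
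\item A {\bf hub} only has contracts with auxiliary students. Each of its conditional contracts $i^0$ has a {\bf rule} $f_i$, a $\{0,1\}$-valued function of the set of safe contracts offered to the hub. The hub chooses all safe contracts that are offered, and those offered conditional contracts whose rule has value $0$.
\end{itemize}
If both contracts of $i$ are with the same college, we require that this college is a hub, that $i^0$ has the better term, and that $f_i=1$ whenever $i^1$ is offered. Thus, a hub chooses at most one contract per student.

A hub's choice function is induced by strict preferences, and so satisfies IRC. To see this, call a set admissible if the rules of its conditional contracts have value $0$ at its safe contracts. Rank admissible sets first by the number of safe contracts and then by the number of conditional contracts, breaking ties arbitrarily, and rank all other sets below the empty set. The hub's choice is the best subset of the offered set.

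Given an allocation $Y$, a contract in a slot is {\bf open} if no higher-ranked contract of that slot is in $Y$. A contract with a hub is open if it is safe, or if its rule has value $0$ at the hub's safe contracts in $Y$. Safe contracts are always open. We call $Y$ {\bf consistent} if each student has her best option among her open contracts and $\emptyset$.

The {\bf state} $z_i$ of an auxiliary student is $1$ if $i^1\in Y$, and $0$ otherwise. Her {\bf signal} $a_i$ is $0$ if $i^0$ is open, and $1$ otherwise. Her {\bf type} is
\begin{itemize}
\item {\bf on} if her list begins with $i^1$,
\item {\bf free} if her list is $(i^0,i^1)$,
\item {\bf off} if her list is empty or is $(i^0)$.
\end{itemize}
Which contracts are open depends only on the states and on the contracts of the original students. Thus, these data determine a consistent allocation, provided that each original student has her best open option and
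\begin{equation}\label{eq:cons}
z_i=1\text{ if $i$ is on},\qquad z_i=a_i\text{ if $i$ is free},\qquad z_i=0\text{ if $i$ is off}.
\end{equation}
We will define mechanisms by giving these data, which will depend on the reports of auxiliary students only through their types.

\begin{lemma}\label{lem:cons}
A consistent allocation is stable. In a mechanism defined as above, an auxiliary student cannot gain by misreporting if her signal never changes when her type changes between off and free.
\end{lemma}
\begin{proof}
If $Y$ is consistent, its contracts are acceptable and open, and no contract in $D(Y)\setminus Y$ is open. So the safe contracts of a hub in $D(Y)$ are those in $Y$, and the hub chooses from $D(Y)$ exactly its contracts in $Y$. In a slot, at most one contract is in $Y$, and each contract in $D(Y)\setminus Y$ is ranked below a contract in $Y$. As $Y$ contains at most one contract per student, a slot college also chooses exactly its contracts in $Y$. Lemma~\ref{lem:stable} gives stability.

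A student whose true type is on obtains her favorite contract. For any other student, a report of type off or free leaves her set of open contracts unchanged. A report of type on gives her $i^1$, which is open anyway.
\end{proof}

A {\bf switch} is a bit that one hub controls by a rule and that is observed by the same or by another hub. We use two implementations.
\begin{itemize}
\item A \emph{two-term switch} is one student with both contracts at the same hub. By monotonicity it is never on.
\item A \emph{relay switch} consists of two students $i,i'$. The contract $i^0$ is with the controlling hub, a slot of a slot college ranks $i^1$ above $i'^{\,0}$, and $i'^{\,1}$ is with the observing hub. Thus, $a_{i'}=z_i$. The switch has signal $a_i$ and state $z_{i'}$. Its type is that of $i$ if $i'$ is free, and that of $i'$ otherwise.
\end{itemize}
A relay switch can be treated like one student. If its state and signal satisfy \eqref{eq:cons}, then defining $z_i$ by \eqref{eq:cons} makes both students satisfy \eqref{eq:cons}. Suppose moreover that a mechanism depends on the two students only through the type of the switch, and that the signal of the switch is the same when it is off and when it is free. Then Lemma~\ref{lem:cons} applies to both students. Indeed, if one of them changes between off and free, the type of the switch either stays the same or changes between off and free. So $a_i$ is unchanged. If it is $i'$ who changes, then $a_{i'}=z_i$ is unchanged as well.

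A {\bf probe} consists of three switches $v,w,u$ that are controlled and observed by the same hub. It has an {\bf input} $b$, a bit that the hub computes from states that it observes. Writing $v,w,u$ also for the states, the rules are
$$f_v=v\vee(\neg w\wedge\neg u)\vee(w\wedge b),\qquad f_w=w\vee\neg u,\qquad f_u=u\vee v\vee w.$$
The input matters only if $w=1$. For $b=0$ and two-term switches, this is the college of Example~\ref{ex:probe}.

\begin{lemma}\label{lem:probe}
For each triple $\theta$ of types and each $\beta\in\{0,1\}$, there is a state $z(\theta,\beta)$ of $(v,w,u)$ such that, for the input $b=\beta$:
\begin{enumerate}
\item condition \eqref{eq:cons} holds for the three switches,
\item the signal of each switch is the same when it is off and when it is free,
\item the state of $w$ does not depend on $\beta$; we denote it by $m(\theta)$,
\item if all three switches are free, then $z(\theta,\beta)=(\beta,0,1)$,
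\item if no switch is on, then $z(\theta,\beta)=(0,0,1)$ only if all three are free and $\beta=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t_i=1$ if switch $i$ is free, and $t_i=0$ otherwise. Let $o_w=1$ if $w$ is on, and $o_w=0$ otherwise. For the switches that are not on, define $a_i$ by the following table.
\begin{center}
\begin{tabular}{l|ccc}
&$a_v$&$a_w$&$a_u$\\\hline
$u$ is on&$o_w\wedge\beta$&$0$&\\
$w$ is on, $u$ is not&$\beta$&&$1$\\
only $v$ is on&&$\neg t_u$&$1$\\
no switch is on&$\neg t_w\vee\beta$&$\neg(t_v\wedge t_u)$&$t_v\vee t_w$
\end{tabular}
\end{center}
Put $z_i=1$ if $i$ is on, and $z_i=t_i\wedge a_i$ otherwise. No $a_i$ involves $t_i$, and $a_w$ does not involve $\beta$. So the first three claims follow once we check that $f_i(z)=a_i$ for each switch that is not on. Note that $z_i\leq a_i$ for such a switch.

In the first row, $z_u=1$ and $z_w=o_w$, so $f_w=z_w$ and $f_v=z_v\vee(o_w\wedge\beta)$. In the second row, $f_u=1$ and $f_v=z_v\vee\beta$. In the third row, $f_u=1$ and $z_u=t_u$, so $f_w=z_w\vee\neg t_u$. All of these agree with the table. For the last row we list all cases, with $t\in\{0,1\}$.
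\begin{center}
\begin{tabular}{c|cccccc}
$(t_v,t_w,t_u)$&$(0,0,t)$&$(1,0,0)$&$(1,0,1)$&$(0,1,t)$&$(1,1,0)$&$(1,1,1)$\\\hline
$z$&$(0,0,0)$&$(1,0,0)$&$(1,0,1)$&$(0,1,t)$&$(\beta,1,0)$&$(\beta,0,1)$\\
$f(z)=a$&$(1,1,0)$&$(1,1,1)$&$(1,0,1)$&$(\beta,1,1)$&$(\beta,1,1)$&$(\beta,0,1)$
\end{tabular}
\end{center}
This table also gives the last two claims.
\end{proof}

We now turn to the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
The three conditions are necessary, since a stable and strategy-proof mechanism has them by Proposition~\ref{prop:unique}, and they are inherited by embedded mechanisms. Let $\M$ satisfy them.

\medskip\noindent{\bf The market.} The auxiliary college is a hub. For each $x\in X$ we add two students, a {\bf lock} $\ell_x$ and a {\bf sensor} $\sigma_x$. The college of $x$ has a slot that ranks
$$\ell_x^1,\quad x,\quad \sigma_x^0$$
in this order. The contracts $\ell_x^0$ and $\sigma_x^1$ are with the hub. Thus, $x$ is open if and only if $\ell_x$ has state $0$. The sensor has signal $1$ if and only if $\ell_x$ has state $1$ or $x$ is signed.

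A {\bf question} for $s\in S$ is an ordered pair $j=(x,x')$ of her contracts, where $x=x'$ is allowed. Let $B^j:=\{x,x'\}$. Her answer is $1$ if $x$ is her best option in $B^j\cup\{\emptyset\}$, and $0$ otherwise. Her answers and her list determine each other. Fix an order of her questions.

For each question $j=(x,x')$ we add a probe $(v_j,w_j,u_j)$ whose input is the state of $\sigma_x$. Its switches are relay switches, with their slots at any original college. For each $s$, the hub computes a set $B_s\subseteq X_s$ as follows.
\begin{itemize}
\item If $w_j=1$ for some question $j$ for $s$, then $B_s:=B^j$ for the first such $j$.
\item Otherwise, the hub reads the states $v_j$ of the questions for the \emph{other} students as their answers. If these are the answers at some profile $\succeq_{-s}$, then $B_s$ is the menu of $s$ under $\M$ at $\succeq_{-s}$. This is well-defined because $\M$ is list-based. If there is no such profile, then $B_s$ is empty.
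\end{itemize}
For $x\in X_s$, the rule of $\ell_x$ has value $1$ if and only if $x\notin B_s$.

There are $2|X|+6\sum_s|X_s|^2\leq8|X|^2$ auxiliary students, and items 1 to 3 hold. If $(C,S,X)$ is without terms, then each student has at most one contract with each college. The slots of an original college then choose independently from disjoint sets of contracts, so that substitutability and the law of aggregate demand hold.

\medskip\noindent{\bf The mechanism.} Fix all reports. Let $\theta_j$ be the types in probe $j$, and $m_j:=m(\theta_j)$. The {\bf family} of $s$ consists of $s$ and the locks and sensors of her contracts.

For $B\subseteq X_s$, define the \emph{response} of the family to $B$ in three steps. Give the locks the signals that result from $B_s=B$, and their states by \eqref{eq:cons}. Give $s$ her best open option. Then give the sensors their states by \eqref{eq:cons}. The response depends only on $B$ and on the reports of the family.

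For a question $j=(x,x')$ for $s$, let $j^*$ be the first question for $s$ with $j^*=j$ or $m_{j^*}=1$. Let $\beta_j$ be the state of $\sigma_x$ in the response to $B^{j^*}$. Put probe $j$ in state $z(\theta_j,\beta_j)$. The states of all probes determine the sets $B_s$. Let each family take its response to $B_s$. This defines $\N$.

\medskip\noindent{\bf Stability.} The families satisfy the conditions for consistency by construction. Consider probe $j$ for student $s$. If $m_j=1$, then $B_s=B^{j^*}$, so the actual input of the probe is $\beta_j$. If $m_j=0$, the values of its rules do not depend on the input. In both cases its signals are those of Lemma~\ref{lem:probe} for $(\theta_j,\beta_j)$. So the allocation is consistent, and hence stable.

\medskip\noindent{\bf Strategy-proofness.} The bit $\beta_j$ does not depend on $\theta_j$. By Lemmata~\ref{lem:cons} and~\ref{lem:probe}, no student in a probe can gain.

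The set $B_s$ depends only on the numbers $m_j$ and on the states of the probes for other students. None of these depends on the reports of the family of $s$. Hence the signal of a lock does not depend on her report. The set of open contracts of $s$ depends only on $B_s$ and the types of the locks, and so not on the report of $s$. The signal of a sensor depends only on $B_s$, the types of the locks and the report of $s$, and so not on the sensor's report. Thus, no member of a family can gain.

\medskip\noindent{\bf Embedding.} Let all auxiliary students be free. Then each probe is in state $(\beta_j,0,1)$, and $j^*=j$. In the response to $B^j$, exactly the contracts in $B^j$ are open to $s$. So $\beta_j$ is her answer to question $j$. Therefore, $B_s$ is her menu under $\M$ at $\succeq_{-s}$, and she obtains $\M_s(\succeq)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gsp}}\label{app:gsp}

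\begin{proof}
Necessity follows from Proposition~\ref{prop:resp}, since all three conditions are inherited by embedded mechanisms. Let $\M$ be individually rational, respectful and $k$-strategy-proof. We construct a stable and $k$-strategy-proof mechanism $\N$ in which $\M$ is embedded. The construction does not depend on $k$, so it also covers group-strategy-proofness. As $\M$ is list-based, we apply it directly to profiles of lists.

\medskip\noindent{\bf The market.} We use one hub, and locks and sensors as in Appendix~\ref{app:sp}. Instead of probes, we add a two-term switch $r_x$ for each $x\in X$, the {\bf recorder} of $x$. The family of $s$ now includes the recorders of her contracts.

Fix a linear order $<$ on each $X_s$ in which better terms at a college come before worse terms at that college. For $R,A\subseteq X_s$, the {\bf pending} contract is the first element of $\U(A)\setminus R$, if this set is non-empty. If $R$ is upward closed, it remains so when the pending contract is added.

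The hub observes the set $R^s$ of contracts of $s$ whose recorders have state $1$, and the set $A^s$ of those whose sensors have state $1$. If the sets $R^s$ of all students are upward closed, it forms the lists $\hat L_s$ that consist of $R^s$ in the order $<$, followed by the pending contract for $(R^s,A^s)$ if there is one. These are lists of monotone preferences. For $x\in X_s$, the rules are as follows.
\begin{itemize}
\item The rule of $\ell_x$ has value $1$ if and only if $x\in R^s$.
\item The rule of $r_x$ has value $1$ if and only if either $x\in R^s$, or else $\hat L$ is defined, $x$ is pending and $\M_s(\hat L)\neq x$.
\end{itemize}

\medskip\noindent{\bf The mechanism.} Fix all reports. For $s\in S$ and $Q\subseteq X_s$, define the response of her family if $Q$ is recorded:
\begin{align*}
K(Q)&:=\{x\in X_s:\ell_x\text{ is on}\}\cup\{x\in Q:\ell_x\text{ is free}\},\\
y(Q)&:=\text{the best option for $s$ in }(X_s\setminus K(Q))\cup\{\emptyset\},\\
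O(Q)&:=K(Q)\cup\{x\in X_s:x=y(Q)\},\\
A(Q)&:=\{x\in X_s:\sigma_x\text{ is on}\}\cup\{x\in O(Q):\sigma_x\text{ is free}\}.
\end{align*}
Let $e(Q)$ be the pending contract for $(Q,A(Q))$. The set $K(Q)$ is increasing in $Q$. So is $O(Q)$, because $y(Q)$ remains the best option until it enters $K$.

We define the {\bf effective list} $L_s$ as follows. Start with the empty list and $Q_0:=\emptyset$. Given $Q_n$, stop if $e(Q_n)$ does not exist, and otherwise append it to the list. If its recorder is off, stop. If its recorder is free, continue with $Q_{n+1}:=Q_n\cup\{e(Q_n)\}$. All initial segments of $L_s$ are upward closed, so it is the list of a monotone preference. It depends only on the reports of the family of $s$.

Let $R^s$ be the set of contracts in $L_s$ that are ranked above $\M_s(L)$ and whose recorders are free. Only the last contract of $L_s$ can have a recorder that is off. So $R^s=Q_n$ for some $n$, and one of the following holds:
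\begin{itemize}
\item[(a)] $e(R^s)$ exists and $\M_s(L)=e(R^s)$;
\item[(b)] $\M_s(L)=\emptyset$, and either $e(R^s)$ does not exist or its recorder is off.
\end{itemize}
Give state $1$ to the recorders of $R^s$, the locks of $K(R^s)$ and the sensors of $A(R^s)$, give state $0$ to the other auxiliary members of the family, and assign $y(R^s)$ to $s$. This defines $\N$.

\medskip\noindent{\bf Stability.} Locks, sensors and original students satisfy the conditions for consistency by construction. In both cases (a) and (b), the same options are ranked above $\M_s(L)$ in $\hat L_s$ as in $L_s$. Applying respectfulness to one student at a time gives $\M(\hat L)=\M(L)$. Thus, $r_x$ has signal $1$ if and only if $x\in R^s$, or $x=e(R^s)$ and case (b) holds. In the latter case $r_x$ is off. Hence \eqref{eq:cons} holds for the recorders, and the allocation is stable by Lemma~\ref{lem:cons}.

\medskip\noindent{\bf Embedding.} If all auxiliary students are free, then $K(Q)=Q$, and $A(Q)$ consists of $Q$ and the best acceptable contract outside $Q$, if there is one. As preferences are monotone, induction on $n$ shows that $L_s$ is the reported list of $s$. In both cases (a) and (b), we have $y(R^s)=\M_s(L)$.

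\medskip\noindent{\bf Auxiliary students are not needed in a coalition.} Let $i$ be an auxiliary student in the family of $s$ who is off or free and has signal $0$. We claim that changing her type between off and free changes no state and no contract of an original student.

Let $R^s=Q_n$. If $i=\ell_x$, then $x\notin Q_n$. If $i=\sigma_x$, then $x\notin O(Q_n)$. Since $Q_0\subseteq\dots\subseteq Q_n$ and $O$ is increasing, in either case the change does not affect $K$, $y$, $A$ and $e$ at $Q_0,\dots,Q_n$. If $i=r_x$, these functions are not affected at all; moreover, $x\notin Q_n$, and $x\neq e(Q_n)$ in case (b). Thus, for each kind of $i$, the list $L_s$ is unchanged up to and including $\M_s(L)$ in case (a), and is entirely unchanged in case (b). By respectfulness, $\M(L)$ is unchanged. So are the recorded sets of all students and the responses to them. This proves the claim.

Now suppose that a coalition $G$ of at most $k$ students can manipulate $\N$. Let $i\in G$ be auxiliary. Under truthful reports, her assignment is at least as good as $i^1$ and $\emptyset$. So $i^0$ is her favorite option, and she obtains it in the manipulation. Hence both her true and her reported list begin with $i^0$, and her signal in the manipulation is $0$. By the claim, the allocation does not change if she returns to her true report. Doing this for one auxiliary member at a time, we may assume that $G\subseteq S$. The coalition remains non-empty, since the allocation differs from the truthful one.

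\medskip\noindent{\bf Original students cannot manipulate.} We use primes for objects that are defined from the manipulated reports. The types of all auxiliary students are the same at both profiles, so the functions $K$ are the same, and $L'_j=L_j$ for $j\notin G$. We show that each $s\in G$ ranks $\M_s(L')$ above $\M_s(L)$ in $L_s$. This contradicts the $k$-strategy-proofness of $\M$.

Fix $s\in G$. Write $R$ and $R'$ for her recorded sets at the two profiles, and let
$$Z:=\{x\in X_s:\sigma_x\text{ is on, or $\sigma_x$ is free and $\ell_x$ is on}\}.$$
For each $Q$ we have
\begin{equation}\label{eq:sandwich}
Z\subseteq A(Q)\subseteq Z\cup Q\cup\{y(Q)\},
\end{equation}
and likewise for $A'$ and $y'$. Let $x:=y'(R')$ be her assignment in the manipulation. She strictly prefers it to $y(R)$, so $x$ is a contract in $K(R)\setminus K(R')$. Thus, $\ell_x$ is free and $x\in R\setminus R'$. In particular, $x=e(Q)$ for one of the sets $Q$ in the construction of $L_s$, and $Q\cup\{x\}\subseteq R$.

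We first show that $x\in\U(A'(R'))$. We have $x\in\U(A(Q))\setminus Q$, and $Q$ is upward closed. By \eqref{eq:sandwich}, either $x\in\U(Z)$, or $y(Q)\in A(Q)$ and $x\in\U(\{y(Q)\})$. In the first case we are done, since $Z\subseteq A'(R')$. In the second case, $x\succeq_s y(Q)$ by monotonicity of her true preferences. Since $x\notin K(Q)$, this gives $x=y(Q)\in A(Q)$. So $\sigma_x$ is not off, and $x=y'(R')$ belongs to $A'(R')$.

As $x\notin R'$, the pending contract $x':=e'(R')$ therefore exists, and $x'\leq x$. Since $R'$ is upward closed, \eqref{eq:sandwich} gives
$$x'\in\U(A'(R'))\setminus R'\subseteq\U(Z\cup\{x\})\subseteq\U(A(Q)).$$
But $x$ is the first element of $\U(A(Q))\setminus Q$. Hence $x'\in Q\cup\{x\}\subseteq R$. In particular, the recorder of $x'$ is free, so that case (a) holds at the manipulated profile and $\M_s(L')=x'$. Since $x'\in R$, it is ranked above $\M_s(L)$ in $L_s$.
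\end{proof}

\section{Proof of Theorem~\ref{thm:pspace}}\label{app:pspace}

\begin{proof}
The recursion in Proposition~\ref{prop:unique} has depth at most $|X|$, and each level stores a profile and a set of contracts. So it can be evaluated in polynomial space, which solves the second problem. For the first, run through all profiles and all misreports. By Proposition~\ref{prop:unique}, a stable and strategy-proof mechanism exists if and only if the recursion always returns a stable allocation and no misreport is profitable. This also takes polynomial space.

For hardness we use the PSPACE-complete problem of deciding whether a quantified Boolean formula
$$\Phi=\mathsf Q_1\mu_1\cdots\mathsf Q_n\mu_n\ \psi(\mu_1,\dots,\mu_n)$$
is true \citep{SM}. Let $\Psi_j(\mu_1,\dots,\mu_j)$ be the truth value that results if the first $j$ variables are fixed and the others are quantified as in $\Phi$.

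\medskip\noindent{\bf Two markets.} Take $n$ probes $(v_j,w_j,u_j)$. Let $\kappa_j=1$ if probe $j$ is in state $(0,0,1)$, and $\kappa_j=0$ otherwise. Consider the circuit
$$F_n:=\psi(w_1,\dots,w_n),\qquad
F_{j-1}:=\begin{cases}\kappa_j\wedge F_j&\text{if }\mathsf Q_j=\forall,\\ \kappa_j\vee F_j&\text{if }\mathsf Q_j=\exists,\end{cases}$$
and let probe $j$ have the input $b_j:=\neg F_j$. We implement this in two ways, both of polynomial size and without original students.
\begin{itemize}
\item In \emph{market I} there is one hub, which evaluates the circuit itself. The switches are two-term switches.
\item In \emph{market II} each probe and each gate has its own hub. Using copying gates, we may assume that each gate has at most two incoming and two outgoing wires, and that a probe has one incoming wire $b_j$ and at most two outgoing wires $w_j$ and $\kappa_j$. Each wire is a switch that is controlled by the hub at its tail and observed by the hub at its head. Its rule is the value computed at the tail. An output wire for $F_0$ ends at a hub with no other role. All switches are relay switches, each with its own one-slot college.
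\end{itemize}
Market II is without terms, each student has two contracts, and each college has at most $6+1+2=9$ contracts.

\medskip\noindent{\bf Both markets have a stable and strategy-proof mechanism.} Fix all types. Let $\theta_j$ be the types in probe $j$, let $m_j:=m(\theta_j)$, and let $m:=(m_1,\dots,m_n)$. In market II, a wire that is on or off carries the constant $1$ or $0$.

For $\mu\in\{0,1\}^n$, let $\mu^j$ be $\mu$ with its $j$-th coordinate set to $1$. The \emph{run at $\mu$} evaluates the circuit with $w_j:=\mu_j$ for all $j$, and with
$$\kappa_j:=1\quad\text{if and only if}\quad z(\theta_j,\beta_j(\mu))=(0,0,1),$$
where $\beta_j(\mu)$ is the value of $b_j$ in the run at $\mu^j$. As $b_j$ depends only on $w_1,\dots,w_n$ and $\kappa_{j+1},\dots,\kappa_n$, this defines all runs by downward induction on $j$.

Put probe $j$ in state $z(\theta_j,\beta_j(m))$, and give each wire its value in the run at $m$. If $m_j=1$, then $m^j=m$, so the actual input of probe $j$ is $\beta_j(m)$. If $m_j=0$, the input does not affect its rules. So the allocation is consistent, and hence stable.

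The bit $\beta_j(m)$ depends only on $m^j$, on $\theta_{j+1},\dots,\theta_n$ and on the types of wires. It does not depend on $\theta_j$, so by Lemma~\ref{lem:probe} no student in a probe can gain. For the wires, regard probe $j$ as a gate from $b_j$ to $\kappa_j$, and $w_j$ as a source. The resulting graph is acyclic. In each run, the value at the tail of a wire depends only on $\mu$, on the types in the probes, and on the types of wires that precede it in this graph. Since $m$ does not depend on the types of wires, the signal of a wire does not depend on its own type. By Lemma~\ref{lem:cons}, the mechanism is strategy-proof.

\medskip\noindent{\bf The second problem.} Let all students be free. Then $m=(0,\dots,0)$ and $\kappa_j=\neg\beta_j(\mu)$. That is, $\kappa_j$ in the run at $\mu$ equals $F_j$ in the run at $\mu^j$. Downward induction on $j$ shows that $F_j=\Psi_j(\mu_1,\dots,\mu_j)$ in the run at each $\mu$ with $\mu_{j+1}=\dots=\mu_n=0$. Hence $F_0$ is the truth value of $\Phi$. In market II, the mechanism therefore selects the safe contract at the head of the output wire if and only if $\Phi$ is true.

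\medskip\noindent{\bf The first problem.} We claim that in market I, for arbitrary types and each $\mu$ with $\mu_i=m_i$ for all $i>j$,
$$F_j=1\text{ in the run at }\mu\quad\Longrightarrow\quad\Psi_j(\mu_1,\dots,\mu_j)=1.$$
This is clear for $j=n$. Assume it for $j$, and let $\mu_i=m_i$ for all $i\geq j$. No switch in market I is on. So if $\kappa_j=1$ in the run at $\mu$, then by Lemma~\ref{lem:probe} we have $\mu_j=m_j=0$ and $\beta_j(\mu)=0$. The latter means that $F_j=1$ in the run at $\mu^j$, so that $\Psi_j(\mu_1,\dots,\mu_{j-1},1)=1$. If $F_j=1$ in the run at $\mu$, then $\Psi_j(\mu_1,\dots,\mu_j)=1$. For $\mathsf Q_j=\exists$, either of these two events implies $\Psi_{j-1}=1$. For $\mathsf Q_j=\forall$, the two together imply it. This proves the claim. In particular, if $\Phi$ is false, then $F_0=0$ under the mechanism at all profiles.

Now add two two-term switches $p$ and $q$ to market I, with rules
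$$f_p=p\vee(F_0\wedge\neg q),\qquad f_q=q\vee(F_0\wedge\neg p).$$
The new market has one college and two terms. If $\Phi$ is false, extend the mechanism by giving $p$ and $q$ the state $0$. Their signals are then always $0$, so the extension is stable and strategy-proof.

Let $\Phi$ be true, and suppose that the new market has a stable and strategy-proof mechanism. The hub's choice among the contracts of the probes does not depend on the contracts of $p$ and $q$. So by Lemma~\ref{lem:stable}, for fixed reports of $p$ and $q$, this mechanism induces a stable and strategy-proof mechanism for market I. By Proposition~\ref{prop:unique}, it is the one constructed above. Let all students in the probes be free, so that $F_0=1$ whatever $p$ and $q$ report.

Suppose that $p$ reports $(p^0)$ and $q$ reports $(q^0,q^1)$, and let $Y$ be the outcome. We use Lemma~\ref{lem:stable}. Since $p^1\notin D(Y)$, we have $f_q=1$, so $q$ does not obtain $q^0$. Hence $q^1\in D(Y)$, so $f_p=0$ and $p$ obtains $p^0$. By strategy-proofness, $p$ also obtains $p^0$ if both $p$ and $q$ are free. By symmetry, $q$ obtains $q^0$ at that profile. But then neither $p^1$ nor $q^1$ is offered, both rules have value $1$, and the hub rejects $p^0$ and $q^0$. This contradicts stability.

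Thus, the new market has a stable and strategy-proof mechanism if and only if $\Phi$ is false. As PSPACE is closed under complements, the first problem is PSPACE-hard.
\end{proof}

\end{document}
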